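\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[margin=27mm]{geometry}
\setlist[enumerate]{label=\arabic*),itemsep=0pt}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cav}{\operatorname{cav}}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\bone}{\bm 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\T}{^{\top}}
\newcommand{\oL}{\overline\Lambda}

\title{Bounding tail dependence under arbitrary aggregation\\ of independent risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
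A tail copula describes joint exceedances of one random vector, whereas the default of an institution is a complicated function of many risks.
We determine the largest limiting probability of joint default when each of $d$ institutions applies an arbitrary rule to its own components of arbitrarily many independent risk vectors of finitely many types.
If no type has a non-trivial event shared by all its components, the answer is the least concave majorant of the corresponding quantities for single vectors. Otherwise it is tail comonotonicity.
In the first case the maximal tail concordance measure (MTCM), taken over all rare events, tensorizes: its value for the portfolio is its largest value among the types.
The tail dependence coefficient lacks this property.
The proof rests on a new inequality which is free of the number of risks and takes the place of hypercontractivity under tail dependence.
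For extreme value copulas with MTCM at most $\lambda<1$, it bounds the probability of joint default by $\lambda g+(1-\lambda)g^{1+\theta}$, where $g$ is the geometric mean of the default probabilities and $\theta>0$ depends only on $\lambda$ and $d$.
\end{abstract}

\noindent\emph{Keywords:} Default correlation; hypercontractivity; maximal tail concordance measure; risk aggregation; tail copula; tensorization\\
\emph{JEL codes:} C02, G22, G32.

\section{Introduction}

The tail dependence of a $d$-dimensional copula $C$ is commonly described by its \emph{tail copula}
\[
\Lambda(x)=\lim_{p\downarrow0}C(px)/p,\qquad x\in(0,\infty)^d,
\]
and summarized by the \emph{tail dependence coefficient} (TDC) $\Lambda(1,\dots,1)$.
Furman et al.\ (2015) pointed out that the diagonal can understate the risk of joint extremes.
Koike et al.\ (2023) therefore compared all rectangles of equal volume and introduced the \emph{maximal tail concordance measure} (MTCM)
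\begin{equation}\label{eq:mtcm}
\lambda^\ast(\Lambda)=\sup_{x\in(0,\infty)^d}\frac{\Lambda(x)}{G(x)},\qquad G(x)=(x_1\cdots x_d)^{1/d},
\end{equation}
for $d=2$. Koike et al.\ (2026a,b) related it to paths of maximal dependence and extended it to all $d$.

A main purpose of such measures is to assess joint defaults.
A default, however, is rarely a threshold exceedance of one modeled variable.
It results from many risks through netting, reinsurance, dividends and other rules, which may be neither monotone nor known to the analyst.
This raises the question of whether tail dependence measured on individual risks says anything about the institutions that hold them.
Multivariate regular variation gives answers for particular rules such as weighted sums; see Hult and Samorodnitsky (2008).

For arbitrary rules there are two classical tools.
The first is the maximal correlation, which for a family of independent pairs equals its largest value among the pairs (Cs\'aki and Fischer, 1963; Witsenhausen, 1975); see Chang and Chen (2024) for L\'evy processes.
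For Marshall--Olkin copulas its value, found by B\"ucher and Staud (2025), happens to equal the MTCM.
In general it is not a tail quantity: a Gaussian copula with parameter $\varrho\in(0,1)$ is tail independent but has maximal correlation $\varrho$.
Even a bound on the correlations of \emph{all} events controls it only with an unavoidable logarithmic loss (Peyre, 2010).
The second tool is hypercontractivity; see Ahlswede and G\'acs (1976), and Yu (2021) for sharp exponents.
It bounds a joint probability by $g^{1+\theta}$, where $g$ is the geometric mean of the marginal probabilities and $\theta>0$.
Such a bound is false whenever there is tail dependence.
For resampling noise, Keevash et al.\ (2024) recover hypercontractivity by restricting to functions that no small set of coordinates can change much.

In this paper we answer the question for independent risk vectors, with no restriction on the rules or on the number of vectors.
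We use the \emph{tail envelope} $\Gamma$, which is defined like the tail copula but with a supremum over all events of the given marginal probabilities.
Consider infinitely many independent copies of each of $m$ risk vectors with tail envelopes $\Gamma_1,\dots,\Gamma_m$, and suppose that none of these vectors has a non-trivial event shared by all components.
Theorem~\ref{thm:main} states that the tail envelope $\Gamma_{\bX}$ of this portfolio is the least concave majorant of $\max_k\Gamma_k$.
Since $G$ is concave, it follows that
\begin{equation}\label{eq:tensor}
\lambda^\ast(\Gamma_{\bX})=\max_{k}\lambda^\ast(\Gamma_k).
\end{equation}
For $d=2$, the left-hand side is the largest limiting correlation between rare defaults that any two rules can produce.
For extreme value copulas and bivariate Clayton copulas we show that $\Gamma_k$ is the usual tail copula, so the right-hand side is the largest of the usual MTCMs; see Table~\ref{tab:forms}.
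The TDC, in contrast, can almost double under aggregation.

\begin{table}[t]
\centering\small
\begin{tabular}{rlccc}
\toprule
&Copula&Tail envelope $\Gamma(u,v)$&TDC&$\lambda^\ast(\Gamma)$\\
\midrule
(1)&Survival extreme value&$\Lambda(u,v)$&$\Lambda(1,1)$&$\lambda^\ast(\Lambda)$\\[2pt]
(2)&Survival Marshall--Olkin&$\min(\alpha u,\beta v)$&$\min(\alpha,\beta)$&$\sqrt{\alpha\beta}$\\[2pt]
(3)&Clayton&$(u^{-\vartheta}+v^{-\vartheta})^{-1/\vartheta}$&$2^{-1/\vartheta}$&$2^{-1/\vartheta}$\\[2pt]
(4)&$t$&$(\Lambda_{\nu,\varrho}+\Lambda_{\nu,-\varrho})(u,v)$&$\lambda_{\nu,\varrho}$&$\lambda_{\nu,\varrho}+\lambda_{\nu,-\varrho}$\\
\bottomrule
\end{tabular}
\caption{The last column is the worst limiting default correlation over all rules applied to any number of independent copies; see Sections~\ref{sec:poisson} and~\ref{sec:examples}.}
\label{tab:forms}
\end{table}

The upper bound comes from a non-asymptotic inequality, Theorem~\ref{thm:bound}.
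Under a spectral gap and a bound on the rare events of each single vector, it bounds the probability of joint default by
\[
\lambda g+(1-\lambda)g^{1+\theta}.
\]
The first term accounts for defaults caused by one risk vector, and its constant $\lambda$ passes from single vectors to the portfolio without loss.
The second term is of hypercontractive type and accounts for defaults that build up gradually.
The inequality extends to Poisson shock models, which gives explicit bounds for extreme value copulas and for joint ruin probabilities.

Section~\ref{sec:setup} sets up tail envelopes and portfolios.
Section~\ref{sec:results} contains the results and examples, and Section~\ref{sec:conclusion} discusses what remains open.
Elementary properties and all proofs are collected in the appendices.

\section{Tail envelopes and portfolios}\label{sec:setup}

Fix $d\ge2$.
A \emph{risk vector} $X=(X_1,\dots,X_d)$ consists of random elements of arbitrary measurable spaces, where $X_j$ is the exposure of institution $j$.
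An \emph{event vector} of $X$ is a tuple $A=(A_1,\dots,A_d)$ with $A_j\in\sigma(X_j)$. We write
\[
p_j=\Prob(A_j),\qquad \bm p=(p_1,\dots,p_d),\qquad g=G(\bm p),\qquad J(A)=\Prob(A_1\cap\dots\cap A_d).
\]
Unless an order is given, homogeneous means positively homogeneous of order one.
We use~\eqref{eq:mtcm} for every homogeneous function $H\ge0$ on $(0,\infty)^d$, and we denote the comonotonic tail copula by $\oL(x)=\min_jx_j$.

\begin{definition}[Tail envelope and concave majorant]\hspace{1mm}
\begin{enumerate}
\item {\bf (Tail envelope)} Let $S_X(q)$ be the supremum of $J(A)$ over all event vectors of $X$ with $p_j\le q_j$ for all $j$. The \emph{tail envelope} of $X$ is
\begin{equation}\label{eq:envelope}
\Gamma_X(x)=\limsup_{p\downarrow0}S_X(px)/p,\qquad x\in(0,\infty)^d.
\end{equation}
\item {\bf (Concave majorant)} For a homogeneous $H$ with $0\le H\le\oL$, let
\[
\cav H(x)=\inf\{\xi\T x:\ \xi\in[0,\infty)^d,\ \xi\T y\ge H(y)\text{ for all }y\in(0,\infty)^d\}.
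\]
\end{enumerate}
\end{definition}

The tail envelope always exists. It dominates the tail copula of $(f_1(X_1),\dots,f_d(X_d))$ for all measurable $f_j$ for which the latter is defined.
For $d=2$, the number $\lambda^\ast(\Gamma_X)$ is the largest limiting correlation of $\bone_{A_1}$ and $\bone_{A_2}$ as $p_1,p_2\to0$; see Proposition~\ref{prop:basic}.

\begin{definition}[Portfolios, common events and the gap]\hspace{1mm}
\begin{enumerate}
\item {\bf (Portfolio)} The \emph{portfolio} of finitely or countably many independent risk vectors $X^{(i)}$ is the risk vector $\bX$ with components $\bX_j=(X_j^{(i)})_i$.
\item {\bf (Common event)} An event $E$ with $0<\Prob(E)<1$ is a \emph{common event} of $X$ if, for every $j$, it coincides almost surely with an event in $\sigma(X_j)$.
\item {\bf (Gap)} The \emph{gap} $\gamma(X)$ is the largest $\gamma\in[0,1]$ such that
\[
\sum_{j<l}\E(f_j-f_l)^2\ge\gamma(d-1)\sum_j\Var(f_j)\qquad\text{for all }f_j\in L^2(\sigma(X_j)),\ j=1,\dots,d.
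\]
\end{enumerate}
\end{definition}

A copula with a positive density has no common event.
For $d=2$, the gap is one minus the maximal correlation.
The next statement is a variant of the spectral gap criteria of Wang (2014) and Miclo (2015). It will allow us to dispense with any assumption on the gap in the main theorem.

\begin{proposition}[Vanishing gap]\label{prop:gap}
If $X$ has no common event and $\gamma(X)=0$, then $\Gamma_X=\oL$.
\end{proposition}

\section{Tail dependence under aggregation}\label{sec:results}

\subsection{The tail envelope of a portfolio}

\begin{theorem}[Tensorization of tail dependence]\label{thm:main}
Consider $m<\infty$ risk vectors, called types, with tail envelopes $\Gamma_1,\dots,\Gamma_m$.
Let $\bX$ be the portfolio of countably infinitely many independent copies of each type.
Then the upper limit~\eqref{eq:envelope} defining $\Gamma_{\bX}$ is a limit, and the following statements hold.
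\begin{enumerate}
\item If no type has a common event, then
\[
\Gamma_{\bX}=\cav\max_{k}\Gamma_k\qquad\text{and}\qquad\lambda^\ast(\Gamma_{\bX})=\max_k\lambda^\ast(\Gamma_k).
\]
\item If some type has a common event, then $\Gamma_{\bX}=\oL$.
\end{enumerate}
\end{theorem}

The supremum in~\eqref{eq:envelope} is taken before the limit. The rules, and the number of risks they use, may therefore change as the default probabilities tend to zero.
In case~1), if $m=1$ and $\Gamma_1$ is concave, infinitely many risks allow no more tail dependence than a single one.
In particular, $\Gamma_1\equiv0$ then implies $\Gamma_{\bX}\equiv0$.
With several types the concave majorant matters, because risks that are dependent in different off-diagonal directions can be combined on the diagonal.

\begin{example}[Amplification of the TDC]
Let $0<t<1$. Let $(T_1,T_2)$ and $(T_1',T_2')$ be independent, with standard exponential margins and survival Marshall--Olkin copulas whose tail copulas are $\min(tu,v)$ and $\min(u,tv)$.
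Both pairs have TDC $t$.
Put $Y_1=\min(T_1,T_1'/t)$ and $Y_2=\min(T_2/t,T_2')$.
As $s\downarrow0$, we have $\Prob(Y_j\le s)\sim(1+t)s$ and $\Prob(Y_1\le s,Y_2\le s)\sim2ts$.
Hence $(Y_1,Y_2)$ has TDC $2t/(1+t)$.

This is the worst case for bivariate types without common events and with $\Gamma_k(1,1)\le t$.
Indeed, $\Gamma_k(u,v)$ is at most $\min(u,v)$ and at most $t\max(u,v)$, so it is at most $t(u+v)/(1+t)$. By Theorem~\ref{thm:main}, so is $\Gamma_{\bX}(u,v)$.
\end{example}

The tensorization property singles out the MTCM among the measures of Koike et al.\ (2023), once a symmetry is imposed.
Let $\mathcal L$ be the set of bivariate tail copulas, that is, of concave homogeneous functions between $0$ and $\oL$.
A \emph{tail concordance measure} (TCM) is a map $\kappa:\mathcal L\to[0,1]$ which is increasing, is continuous under pointwise convergence, vanishes exactly at $0$ and satisfies $\kappa(\oL)=1$.
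In view of Theorem~\ref{thm:main}, we call $\kappa$ \emph{tensorizing} if
\[
\kappa(\cav\max(\Lambda,\Lambda'))=\max\{\kappa(\Lambda),\kappa(\Lambda')\},\qquad\Lambda,\Lambda'\in\mathcal L.
\]
We call it \emph{balanced} if $\kappa(\Lambda(t\,\cdot,\cdot))=\kappa(\Lambda(\cdot,t\,\cdot))$ for all $\Lambda\in\mathcal L$ and $t\in(0,1]$.
This says that replacing a fraction $1-t$ of the extremes of one component by idiosyncratic ones has the same effect for either component.

\begin{proposition}[Characterization of the MTCM]\label{prop:axiom}
A TCM $\kappa$ is tensorizing and balanced if and only if $\kappa=\phi\circ\lambda^\ast$, where $\phi(t)=\kappa(t\oL)$.
\end{proposition}

\subsection{Non-asymptotic bounds}

The next theorem is the core of the paper. It allows infinitely many different distributions, and its assumptions on joint probabilities concern only rare events of single risk vectors.

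\begin{theorem}[Bounds free of the number of risks]\label{thm:bound}
Let $\gamma\in(0,1]$ and $\delta\in(0,1/16]$. Let $\bX$ be a portfolio of independent risk vectors $X^{(i)}$ with $\gamma(X^{(i)})\ge\gamma$ for all $i$.
\begin{enumerate}
\item Let $\lambda\in[0,1]$ and $\eta\in(0,1]$. Suppose that every event vector of every $X^{(i)}$ with $\max_jp_j\le\delta$ satisfies
\begin{equation}\label{eq:hyp}
J(A)\le\lambda g\{1+(g/\delta)^\eta\}.
\end{equation}
Then every event vector of $\bX$ satisfies
\begin{equation}\label{eq:bound}
J(A)\le\lambda g+(1-\lambda)g^{1+\theta}
\end{equation}
with $\theta=\gamma/[24\{\log(1/\delta)+d^2+1/\eta\}]$.
\item Let $\xi\in[0,\infty)^d$. Suppose that every event vector of every $X^{(i)}$ with $\max_jp_j\le\delta$ satisfies $J(A)\le\xi\T\bm p$.
Then, for $\epsilon\in(0,1]$, every event vector of $\bX$ satisfies
\begin{equation}\label{eq:linear}
J(A)\le\xi\T\bm p+\epsilon g+g^{1+\theta}
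\end{equation}
with $\theta=\gamma/[24\{\log(1/\delta)+d^2/\epsilon\}]$.
\end{enumerate}
\end{theorem}

For $\lambda>0$, any second-order bound $J(A)\le\lambda g+Kg^{1+\eta}$ implies~\eqref{eq:hyp} once $K\delta^\eta\le\lambda$.
For copies of a risk vector with finitely many values, \eqref{eq:hyp} holds with $\lambda=0$ as soon as $\delta$ is below the smallest atom. Then~\eqref{eq:bound} is the classical consequence of hypercontractivity.

\begin{example}[Order of the exponent]
Let $X_1$ be uniform on $n\ge8$ points. Let $X_2$ be an independent copy with probability $\gamma\le1/2$, and let $X_2=X_1$ otherwise.
The gap is $\gamma$, and~\eqref{eq:hyp} holds with $\lambda=0$, $\eta=1$ and $\delta=1/(2n)$.
For $A_j=\{X_j=1\}$ we have $g=1/n$ and $J(A)\ge(1-\gamma)g$.
Thus~\eqref{eq:bound} forces $\theta\le-\log(1-\gamma)/\log n\le3\gamma/\log(1/\delta)$.
The order of $\theta$ in $\gamma$ and $\delta$ is therefore optimal.
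\end{example}

The polynomial remainder in~\eqref{eq:bound} is a benefit of normalizing by the geometric mean, as the MTCM does. For linear bounds, which govern the diagonal, it fails already for two risks.

\begin{example}[No polynomial remainder for linear bounds]
Let $(X_1,X_2)$ be consecutive states of the stationary Markov chain on $\{0,1,\dots\}$ that moves from $k$ to $k+1$ with probability $1/3$ and to $\max(k-1,0)$ otherwise.
Its stationary law is $\pi_k=2^{-k-1}$.
The points $(k,k+1)$ and $(k+1,k)$ have mass $\pi_k/3$ each.
Charging this mass to the coordinate equal to $k$ gives $J(A)\le(p_1+p_2)/3$ whenever $p_1,p_2<1/2$.
There is no common event, so the gap is positive by Proposition~\ref{prop:gap}.

Take an independent copy $X'$ and $A_j=\{X_j+X_j'\ge k\}$, $k\ge1$. Then $p_1=p_2=(k+2)2^{-k-1}$ and
\[
J(A)=p_1-\frac49\bigl\{(k+1)2^{-k-2}+k2^{-k-3}\bigr\}=\frac{p_1+p_2}3+\frac{4g}{9(k+2)}.
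\]
The excess has order $g/\log(1/g)$. Hence the term $\epsilon g$ in~\eqref{eq:linear} cannot be dropped for any $\theta>0$.
\end{example}

\subsection{Poisson shock models and extreme value copulas}\label{sec:poisson}

Let $N$ be a Poisson process on $\prod_j(E_j\cup\{\partial\})$, where a coordinate $\partial$ means that the shock does not affect that institution.
Assume that its intensity $\mu$ does not charge $(\partial,\dots,\partial)$ and that each margin $\mu_j$ is $\sigma$-finite on $E_j$.
Let $N_j$ be the point process of those $j$th coordinates that lie in $E_j$.

\begin{theorem}[Poisson shock models]\label{thm:poisson}
Let $H\ge0$ be concave and homogeneous with $\lambda=\lambda^\ast(H)<1$. Suppose that
\begin{equation}\label{eq:intensity}
\mu(B_1\times\dots\times B_d)\le H(\mu_1(B_1),\dots,\mu_d(B_d))
\end{equation}
for all measurable $B_j\subseteq E_j$ with $0<\mu_j(B_j)<\infty$.
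Then $(N_1,\dots,N_d)$ has no common event, its tail envelope is at most $H$, and all its event vectors satisfy~\eqref{eq:bound} with
\begin{equation}\label{eq:theta}
\theta=\frac{(1-\sqrt\lambda)^2}{24d^3}.
\end{equation}
\end{theorem}

Every \emph{extreme value (EV) copula} can be written as $C(u)=\exp\{-\E\max_j(-W_j\log u_j)\}$ with $W_j\ge0$ and $\E W_j=1$ (de Haan, 1984). Its survival copula has the tail copula
\begin{equation}\label{eq:spectral}
\Lambda(x)=\E\min_jx_jW_j.
\end{equation}

\begin{corollary}[EV copulas]\label{cor:ev}
Let $X^{(1)},X^{(2)},\dots$ be independent $d$-dimensional random vectors with continuous margins and EV or survival EV copulas. Let $\Lambda_i$ be the corresponding functions~\eqref{eq:spectral}.
\begin{enumerate}
\item We have $\Gamma_{X^{(i)}}=\Lambda_i$, and $X^{(i)}$ has no common event unless it is comonotonic.
\item If $\lambda=\sup_i\lambda^\ast(\Lambda_i)<1$, then every event vector of the portfolio satisfies~\eqref{eq:bound} with $\theta$ as in~\eqref{eq:theta}. With a smaller $\lambda$, the bound~\eqref{eq:bound} fails for every $\theta>0$.
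\end{enumerate}
\end{corollary}

\subsection{Illustrative examples}\label{sec:examples}

Throughout this section $d=2$.

\begin{example}[Joint ruin]
Let the cumulative claims of two insurers form a subordinator with arbitrary marginal L\'evy measures and the Clayton L\'evy copula $\Lambda(u,v)=(u^{-\vartheta}+v^{-\vartheta})^{-1/\vartheta}$, $\vartheta>0$; see Kallsen and Tankov (2006).
The claims are obtained by applying the inverse marginal tail integrals to a Poisson process with intensity $\mathrm dt\otimes\mu_W$, where $\mu_W$ is the measure of Proposition~\ref{prop:rearrange}.
Each insurer observes the times of its own claims, so we take $E_j=(0,\infty)^2$.
Apply~\eqref{eq:rearrange} to the time sections of $B_1$ and $B_2$ and integrate over time. By~\eqref{eq:spectral}, this gives~\eqref{eq:intensity} with $H=\Lambda$.
Hence the individual and joint ruin probabilities satisfy
\[
\psi_{12}\le2^{-1/\vartheta}\sqrt{\psi_1\psi_2}+(1-2^{-1/\vartheta})(\psi_1\psi_2)^{(1+\theta)/2},\qquad\theta=\frac{(1-2^{-1/(2\vartheta)})^2}{192}.
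\]
This holds for all horizons and initial capitals, and for all premium, dividend and reinsurance strategies that depend only on the insurer's own claims.
\end{example}

For copulas with regular densities, the tail envelope is determined by the four corners.

\begin{proposition}[Tail envelopes from corner expansions]\label{prop:corner}
Let $(U,V)$ have a positive copula density. For $e\in\{0,1\}^2$, let $c_e$ be the density of $(|U-e_1|,|V-e_2|)$.
Suppose that, for some $K>0$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:corner}
|c_e(u,v)-\ell_e(u,v)|\le K\max(u,v)^{\eta-1},\qquad(u,v)\in(0,1/2]^2,
\end{equation}
where each $\ell_e\ge0$ is homogeneous of order $-1$. Then $\ell_e$ is the density of the tail copula $\Lambda_e$ at the corner $e$, and
\begin{equation}\label{eq:split}
\Gamma_{(U,V)}(u,v)=\max\Bigl\{\sum_e\Lambda_e(u_{e_1},v_{e_2}):\ u_0+u_1=u,\ v_0+v_1=v,\ u_0,u_1,v_0,v_1\ge0\Bigr\}.
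\end{equation}
If $\lambda=\lambda^\ast(\Gamma_{(U,V)})\in(0,1)$, then there is $\theta>0$ such that~\eqref{eq:bound} holds for all portfolios of independent copies of $(U,V)$.
\end{proposition}

\begin{example}[Clayton copulas]
For $\vartheta>0$, the Clayton density
\[
c(u,v)=(1+\vartheta)(uv)^\vartheta\{u^\vartheta+v^\vartheta-(uv)^\vartheta\}^{-2-1/\vartheta}
\]
is at most $(1+\vartheta)/\max(u,v)$, so we may take $\ell_e=0$ for $e\ne(0,0)$.
Deleting $(uv)^\vartheta$ inside the braces changes $c$ by a factor $1+O(\max(u,v)^\vartheta)$ and gives $\ell_{(0,0)}$.
Thus~\eqref{eq:corner} holds with $\eta=\min(\vartheta,1)$.
The tail envelope is the lower tail copula, and~\eqref{eq:bound} holds with its MTCM $\lambda=2^{-1/\vartheta}$.
\end{example}

\begin{example}[$t$ copulas]
Let $\nu>0$ and $|\varrho|<1$. The $t$ copula density is proportional to
\[
\{(\nu+x^2)(\nu+y^2)\}^{(\nu+1)/2}\Bigl\{\nu+\frac{x^2-2\varrho xy+y^2}{1-\varrho^2}\Bigr\}^{-(\nu+2)/2},\qquad x=t_\nu^{-1}(u),\ y=t_\nu^{-1}(v).
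\]
Here $x=-ku^{-1/\nu}\{1+O(u^{2/\nu})\}$ as $u\downarrow0$, for a constant $k>0$.
Replacing $x$ and $y$ by their leading terms and deleting the three summands $\nu$ gives $\ell_{(0,0)}$.
Both functions are $O(1/\max(u,v))$ on $(0,1/2]^2$, and their ratio is $1+O(\max(u,v)^{2/\nu})$ near the origin.
The other corners have the same form with $\pm\varrho$. So~\eqref{eq:corner} holds with $\eta=\min(2/\nu,1)$.

The sum in~\eqref{eq:split} is concave and invariant under exchanging $(u_0,v_0)$ with $(u_1,v_1)$. Hence the even split is optimal, and
\[
\Gamma=\Lambda_{\nu,\varrho}+\Lambda_{\nu,-\varrho},
\]
where $\Lambda_{\nu,\varrho}$ is the lower tail copula.
The MTCM of a bivariate $t$ copula is attained on the diagonal (Koike et al., 2026a). Therefore $\lambda^\ast(\Gamma)=\lambda_{\nu,\varrho}+\lambda_{\nu,-\varrho}$, where $\lambda_{\nu,\varrho}=\Lambda_{\nu,\varrho}(1,1)$ is the TDC.
This number is less than one, because $\Gamma$ has a density and thus differs from $\oL$.
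The second summand appears because a rule may react to extremes of both signs.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For independent risk vectors of finitely many types, we determined how much tail dependence separate aggregation rules can generate.
In the absence of common events, they can reach the concave majorant of the individual tail envelopes and nothing more.
The comparison of rectangles of equal volume behind the MTCM is compatible with this operation, which gives~\eqref{eq:tensor}.
For bivariate EV and Clayton risks, the MTCM is thus exactly the worst limiting default correlation.

The exponent $\theta$ in our bounds is explicit but small, so the bounds are numerically weak at realistic default probabilities. Finding the best exponent for a given copula is an open problem.
Theorem~\ref{thm:main} attains the envelope separately in each direction, and we have not characterized the tail copulas that a single choice of rules can produce.
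Extensions to serially dependent risk vectors would also be of interest.

\section*{References}
{\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 4:925--939.
\item Bobkov, S.~G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.}, 25:206--214.
\item B\"ucher, A. and Staud, T. (2025). On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. \emph{Statist. Probab. Lett.}, 219.
\item Chang, Y. and Chen, Q. (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.
\item Cs\'aki, P. and Fischer, J. (1963). On the general notion of maximal correlation. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 8:27--51.
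\item De, A., Mossel, E., and Neeman, J. (2012). Majority is stablest: Discrete and SoS. arXiv:1211.1001.
\item de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.}, 12:1194--1204.
\item Furman, E., Su, J., and Zitikis, R. (2015). Paths and indices of maximal tail dependence. \emph{ASTIN Bull.}, 45:661--678.
\item Hult, H. and Samorodnitsky, G. (2008). Tail probabilities for infinite series of regularly varying random vectors. \emph{Bernoulli}, 14:838--864.
\item Jones, V.~F.~R. and Schmidt, K. (1987). Asymptotically invariant sequences and approximate finiteness. \emph{Amer. J. Math.}, 109:91--114.
\item Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional L\'evy processes using L\'evy copulas. \emph{J. Multivariate Anal.}, 97:1551--1572.
\item Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2024). Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.}, 37:245--279.
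\item Kober, H. (1958). On the arithmetic and geometric means and on H\"older's inequality. \emph{Proc. Amer. Math. Soc.}, 9:452--459.
\item Koike, T., Hofert, M., and Tsunekawa, H. (2026a). Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.
\item Koike, T., Hofert, M., and Tsunekawa, H. (2026b). Measuring multivariate maximal tail dependence. arXiv:2605.25766.
\item Koike, T., Kato, S., and Hofert, M. (2023). Measuring non-exchangeable tail dependence using tail copulas. \emph{ASTIN Bull.}, 53:466--487. arXiv:2101.12262.
\item Miclo, L. (2015). On hyperboundedness and spectrum of Markov operators. \emph{Invent. Math.}, 200:311--343.
\item Peyre, R. (2010). Tensorizing maximal correlations. arXiv:1004.1602.
\item Rothaus, O.~S. (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 64:296--313.
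\item Wang, F.-Y. (2014). Criteria of spectral gap for Markov operators. \emph{J. Funct. Anal.}, 266:2137--2152.
\item Witsenhausen, H.~S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28:100--113.
\item Yu, L. (2021). Strong Brascamp--Lieb inequalities. arXiv:2102.06935.
\end{description}}

\appendix
\section*{Appendices}

\section{Basic properties of tail envelopes}

\begin{proposition}[Basic properties]\label{prop:basic}\hspace{1mm}
\begin{enumerate}
\item {\bf (Bounds)} $\Gamma_X$ is homogeneous and increasing, and $0\le\Gamma_X\le\oL$.
\item {\bf (Transformations)} If $Y_j=f_j(X_j)$, then $\Gamma_Y\le\Gamma_X$. If $Y$ has continuous margins and a tail copula $\Lambda$, then $\Lambda\le\Gamma_Y$.
\item {\bf (Concave majorant)} A concave homogeneous function $L\ge0$ is the infimum of its linear majorants with non-negative coefficients. Hence $\cav H$ is the least concave homogeneous majorant of $H$, and $\lambda^\ast(\cav H)=\lambda^\ast(H)$.
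\item {\bf (Rare events)} With $\sup\emptyset=0$, we have $\lambda^\ast(\Gamma_X)=\lim_{\delta\downarrow0}\sup\{J(A)/g:\ 0<p_j\le\delta\text{ for all }j\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts 1) and 2) follow from the definitions.
For 3), let $\xi$ be a supergradient of $L$ at $x$. Homogeneity gives $L(x)=\xi\T x$, so $L(y)\le\xi\T y$ for all $y$, and $L\ge0$ forces $\xi\ge0$.
The last identity holds because $\lambda^\ast(H)G$ is a concave homogeneous majorant of $H$.

In 4), the inequality ``$\le$'' holds because $\bm p\le px$ implies $g\le pG(x)$.
Conversely, suppose that $J(A)\ge tg>0$ along a sequence with $\bm p\to0$.
Then $p_j/g\ge t$ for all $j$ and $G(\bm p/g)=1$. Along a subsequence, $\bm p/g$ therefore converges to some $x\in(0,\infty)^d$ with $G(x)=1$.
It follows that $\Gamma_X(sx)\ge t$ for every $s>1$, and thus $\lambda^\ast(\Gamma_X)\ge t$.
\end{proof}

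Let $W$ and $\Lambda$ be as in~\eqref{eq:spectral}; every $\Lambda\in\mathcal L$ has this form.
Let $\mu_W$ be the image of $\mathrm ds\otimes\Prob$ on $(0,\infty)\times\{W\ne0\}$ under $(s/W_1,\dots,s/W_d)$, where $s/0=\infty$ plays the role of $\partial$.
We write $|B|$ for the Lebesgue measure of $B$.

\begin{proposition}[Anchored rectangles are extremal]\label{prop:rearrange}
The margins of $\mu_W$ on $(0,\infty)$ are Lebesgue measure. For Borel sets $B_j\subseteq(0,\infty)$ of finite measure,
\begin{equation}\label{eq:rearrange}
\mu_W(B_1\times\dots\times B_d)\le\Lambda(|B_1|,\dots,|B_d|),
\end{equation}
with equality if $B_j=(0,x_j]$ for all $j$.
\end{proposition}

\begin{proof}
The $j$th margin assigns the mass $\E|W_jB|=|B|$ to $B$.
The left-hand side of~\eqref{eq:rearrange} equals $\E|\bigcap_jW_jB_j|$, which is at most $\E\min_jW_j|B_j|$. For anchored intervals the sets $W_jB_j$ are nested, so equality holds.
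\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:gap}}

We combine Cheeger's level set argument with an intersection argument familiar from asymptotically invariant sequences in ergodic theory; see Jones and Schmidt (1987).
Put $\Delta(A)=\sum_j\Prob(A_j\triangle A_1)$.
Call a sequence of event vectors $A^{[n]}$ \emph{almost common} if $\Prob(A_1^{[n]})>0$ and $\Delta(A^{[n]})/\Prob(A_1^{[n]})\to0$.
Let $\mathcal T$ be the set of limits of $\Prob(A_1^{[n]})$ along such sequences. A diagonal argument shows that $\mathcal T$ is closed.

We first show that $\mathcal T$ meets $[0,1/2]$.
The standard deviations of $f_j$ and $f_1$ differ by at most $\|f_j-f_1\|_2$.
Hence $\gamma(X)=0$ provides a sequence of tuples $(f_1,\dots,f_d)$ with $\Var(f_1)=1$ and $\|f_j-f_1\|_2\to0$.
Subtract a median of $f_1$ from all $f_j$, and change all signs if necessary, so that $\|f_1^+\|_2^2\ge1/2$.
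With $h_j=(f_j^+)^2$,
\[
\E|h_j-h_1|\le\|f_j-f_1\|_2\,(2\|f_1^+\|_2+\|f_j-f_1\|_2)=o(\E h_1).
\]
The level sets $A_j(s)=\{h_j>s\}$, $s>0$, satisfy $\Prob(A_1(s))\le1/2$ and
\[
\int_0^\infty\Delta(A(s))\rd s=\sum_j\E|h_j-h_1|,\qquad\int_0^\infty\Prob(A_1(s))\rd s=\E h_1.
\]
Choosing a suitable level for each tuple gives an almost common sequence, as required.

Now let $0<t\in\mathcal T$, with corresponding sequence $A^{[n]}$.
Along a subsequence, the indicators of $A_j^{[n]}$ converge weakly in $L^2$ to a limit which is the same for all $j$.
This limit lies in every $L^2(\sigma(X_j))$. As there is no common event, it is the constant $t$.
We can therefore choose $l(n)\ge n$ such that $\Prob(A_1^{[n]}\cap A_1^{[l(n)]})\to t^2$.
The event vectors $(A_j^{[n]}\cap A_j^{[l(n)]})_j$ have $\Delta\to0$, so $t^2\in\mathcal T$.
Iteration gives $0\in\mathcal T$.

Finally, take an almost common sequence with $\Prob(A_1^{[n]})\to0$ and put $q_n=\max_j\Prob(A_j^{[n]})/\oL(x)$.
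Then $q_n\to0$, $\Prob(A_j^{[n]})\le q_nx_j$ and $J(A^{[n]})/q_n\to\oL(x)$. Hence $\Gamma_X(x)=\oL(x)$.\qed

\subsection{Proof of Theorem~\ref{thm:bound}}

We argue by induction on the number of risk vectors, as Bobkov (1997) and De et al.\ (2012) do for isoperimetric problems.
Revealing one risk vector multiplies the $j$th default probability by a factor $r_j$ of mean one.
Where all factors are large we use the assumption on rare events, and elsewhere we use the induction hypothesis.
The two bounds are mixed by a slowly decaying weight, so that the cost of mixing is absorbed by the gap.
This use of the gap is analogous to the tightening of defective logarithmic Sobolev inequalities (Rothaus, 1985).

Put $D=\log(1/\delta)>2$, and define
\[
\omega(r)=\max(1,\delta r)^{-\theta},\qquad\chi(r)=r\{1-\omega(r)\},\qquad r\ge0.
\]

\begin{lemma}\label{lem:key}
Let $\gamma(X)\ge\gamma$ and $0<\theta\le\gamma/\{24(D+d^2)\}$. Let $r_j\ge0$ be $\sigma(X_j)$-measurable with $\E r_j=1$. Write
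\begin{gather*}
R=G(r_1,\dots,r_d),\qquad\omega_+=\max_j\omega(r_j),\qquad\omega_-=\min_j\omega(r_j),\qquad z_j=r_j\omega(r_j),\\
Z=\frac1d\sum_j\E z_j\le1,\qquad M=\frac1d\sum_j\E[z_j\bone_{\{r_j>1/\delta\}}].
\end{gather*}
Then
\begin{align}
\E[\omega_-R]&\le Z-\gamma M/2,\label{eq:k1}\\
\E[(\omega_+-\omega_-)R]&\le d^2\theta M,\label{eq:k2}\\
\E[\omega_+R^{1+\theta}]&\le1.\label{eq:k3}
\end{align}
\end{lemma}

\begin{proof}
Applying the arithmetic--geometric mean inequality to the numbers $\sqrt{y_jy_l}$, $j<l$, gives the inequality of Kober (1958),
\[
G(y)\le\frac2{d(d-1)}\sum_{j<l}\sqrt{y_jy_l}=\frac1d\sum_jy_j-\frac1{d(d-1)}\sum_{j<l}(\sqrt{y_j}-\sqrt{y_l})^2.
\]
For integrable $\sigma(X_j)$-measurable $y_j\ge0$, the definition of the gap then yields
\begin{equation}\label{eq:amgm}
\E G(y)\le\frac1d\sum_j\{\E y_j-\gamma\Var(\sqrt{y_j})\}.
\end{equation}

\emph{Proof of~\eqref{eq:k1}.}
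We have $\omega_-R\le G(z)$ and $\E\sqrt{z_j}\le1$.
On $\{r_j>1/\delta\}$ we have $z_j=\delta^{-1}(\delta r_j)^{1-\theta}\ge16$, and thus $(\sqrt{z_j}-\E\sqrt{z_j})^2\ge9z_j/16\ge z_j/2$.
Now apply~\eqref{eq:amgm} to $z$.

\emph{Proof of~\eqref{eq:k2}.}
Let $\bar r=\max_jr_j$. If $R>0$, put $t=(\bar r/\min_jr_j)^{1/d}\ge1$, so that $R\le\bar r/t$.
Since $\omega(r)$ is decreasing and $r^\theta\omega(r)$ is increasing, we have $\omega_-=\omega(\bar r)$ and $\omega_+\le t^{d\theta}\omega_-$.
Moreover, $t^{d\theta}-1\le d\theta t$ because $d\theta\le1$, and $\omega_+=\omega_-$ if $\bar r\le1/\delta$. Therefore
\begin{equation}\label{eq:pointwise}
(\omega_+-\omega_-)R\le d\theta\,\bar r\,\omega(\bar r)\bone_{\{\bar r>1/\delta\}},
\end{equation}
which is also true if $R=0$.
The right-hand side is at most $d\theta\sum_jz_j\bone_{\{r_j>1/\delta\}}$, and~\eqref{eq:k2} follows.

\emph{Proof of~\eqref{eq:k3}.}
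Let $h(r)=r^\theta\omega(r)=\min(r,1/\delta)^\theta$ and $y_j=r_jh(r_j)$.
By~\eqref{eq:pointwise}, $R^\theta\le\bar r^{\,\theta}$ and $\omega_-R^{1+\theta}\le G(y)$, we have
\begin{equation}\label{eq:y}
\omega_+R^{1+\theta}\le G(y)+d\theta\sum_jy_j\bone_{\{r_j>1/\delta\}}.
\end{equation}
We claim that, for $r\ge0$, $y=rh(r)$ and $w=(\sqrt r-1)^2$,
\begin{equation}\label{eq:scalar}
|\sqrt y-\sqrt r|\le2\theta D\sqrt w,\qquad y-r-\theta(r-1)\le8\theta Dw,\qquad y\bone_{\{r>1/\delta\}}\le2w.
\end{equation}
Note that $\theta D\le1/24$ and $h(r)\le r^\theta\le1+\theta(r-1)$.
For $r\le1$, the first two inequalities follow from
\[
0\le\sqrt r-\sqrt y\le\theta\sqrt r\log(1/\sqrt r)\le\theta\sqrt w,\qquad y-r-\theta(r-1)\le\theta(r-1)^2\le4\theta w.
\]
For $r\ge1$, put $s=\log\min(r,1/\delta)\in[0,D]$. Then $s\sqrt r\le D\sqrt w+\log r\le2D\sqrt w$.
Since $h(r)=e^{\theta s}$, we also have $\sqrt{h(r)}-1\le\theta s$ and $h(r)-1\le2\theta s$.
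This gives the first inequality, and the second follows from
\[
y-r-\theta(r-1)\le(r-1)\{h(r)-1\}\le2\sqrt r\sqrt w\cdot2\theta s\le8\theta Dw.
\]
Finally, if $r>1/\delta\ge16$, then $y=re^{\theta D}\le(16/9)e^{1/24}w\le2w$. This proves~\eqref{eq:scalar}.

Let $v_j=\E(\sqrt{r_j}-1)^2$. Then $v_j=2(1-\E\sqrt{r_j})\le2\Var(\sqrt{r_j})$.
The first inequality in~\eqref{eq:scalar} and the triangle inequality for standard deviations give
\[
\Var(\sqrt{y_j})\ge(2^{-1/2}-1/12)^2v_j\ge v_j/3.
\]
The second gives $\E y_j\le1+8\theta Dv_j$.
Combining these bounds with~\eqref{eq:amgm}, \eqref{eq:y} and the third inequality, we obtain
\[
\E[\omega_+R^{1+\theta}]\le1+\Bigl(8\theta D+2d^2\theta-\frac\gamma3\Bigr)\frac1d\sum_jv_j\le1.\qedhere
\]
\end{proof}

In both parts of the theorem, $\theta$ satisfies the condition of Lemma~\ref{lem:key}.
Every event in $\sigma(\bX_j)$ can be approximated in probability by events depending on finitely many $X_j^{(i)}$, and both bounds are continuous in $\bm p$.
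It thus suffices to treat portfolios of $n<\infty$ risk vectors.
For $n=0$ all events are trivial and $J(A)=g\in\{0,1\}$, so both bounds hold.

Let $A$ be an event vector for $n\ge1$ risk vectors. We may assume that $g>0$, since otherwise $J(A)=0$. Put
\[
r_j=\Prob(A_j\mid X_j^{(1)})/p_j,\qquad\tilde J=\Prob(A_1\cap\dots\cap A_d\mid X^{(1)}).
\]
For a fixed value of $X^{(1)}$, the sections of $A_1,\dots,A_d$ form an event vector of the other $n-1$ risk vectors.
By independence, its marginal probabilities are $p_jr_j$, their geometric mean is $gR$, and its joint probability is $\tilde J$.
So the induction hypothesis applies to $\tilde J$. In addition, $\tilde J\le\min_jp_jr_j$, which implies
\begin{equation}\label{eq:trivial}
\tilde J\le gR\qquad\text{and}\qquad(1-\omega_+)\tilde J\le\min_jp_j\chi(r_j).
\end{equation}
For $t>0$, let $B(t)$ be the event vector of $X^{(1)}$ given by $B_j(t)=\{p_j\chi(r_j)>t\}$.
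As $B_j(t)\subseteq\{r_j>1/\delta\}$, Markov's inequality gives $\Prob(B_j(t))\le\delta$. So the assumptions of the theorem apply to $B(t)$, and by~\eqref{eq:trivial},
\begin{equation}\label{eq:layer}
\E[(1-\omega_+)\tilde J]\le\int_0^\infty J(B(t))\rd t.
\end{equation}

\noindent
1) For $a\in\{0,\eta\}$, let $I_j(a)=\int_0^\infty\Prob(\chi(r_j)>t)^{1+a}\rd t$. H\"older's inequality and the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:holder}
\int_0^\infty\prod_j\Prob(B_j(t))^{(1+a)/d}\rd t\le\prod_j\{p_jI_j(a)\}^{1/d}\le\frac gd\sum_jI_j(a).
\end{equation}
We have $I_j(0)=\E\chi(r_j)=1-\E z_j$.
The function $\chi$ increases from $0$ to $\infty$ on $[1/\delta,\infty)$, where
\[
\chi'(s)=1-(1-\theta)(\delta s)^{-\theta}\le\theta\{1+\log(\delta s)\}\le\frac{2\theta}\eta(\delta s)^{\eta/2}.
\]
Substitute $t=\chi(s)$, and use $\Prob(r_j>s)^\eta\le s^{-\eta}$ and $\theta\le\eta/2\le1/2$. This yields
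\[
\delta^{-\eta}I_j(\eta)\le\frac{2\theta}\eta\int_{1/\delta}^\infty\Prob(r_j>s)(\delta s)^{-\theta}\rd s\le\frac{4\theta}\eta\E[z_j\bone_{\{r_j>1/\delta\}}].
\]
Hence~\eqref{eq:hyp}, \eqref{eq:layer} and~\eqref{eq:holder} imply
\[
\E[(1-\omega_+)\tilde J]\le\lambda g\,(1-Z+4\theta M/\eta).
\]
On the other hand, the induction hypothesis $\tilde J\le\lambda gR+(1-\lambda)(gR)^{1+\theta}$ and Lemma~\ref{lem:key} imply
\[
\E[\omega_+\tilde J]\le\lambda g\,(Z-\gamma M/2+d^2\theta M)+(1-\lambda)g^{1+\theta}.
\]
Since $J(A)=\E\tilde J$ and $4\theta/\eta+d^2\theta\le\gamma/2$, adding the last two inequalities proves~\eqref{eq:bound}.

\medskip\noindent
2) In this case~\eqref{eq:layer} and the assumption give
\[
\E[(1-\omega_+)\tilde J]\le\sum_j\xi_jp_j(1-\E z_j).
\]
By~\eqref{eq:trivial} and~\eqref{eq:k2},
\[
\E[(\omega_+-\omega_-)\tilde J]\le g\,d^2\theta M.
\]
The induction hypothesis, $\omega_-r_j\le z_j$, \eqref{eq:k1} and~\eqref{eq:k3} give
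\[
\E[\omega_-\tilde J]\le\sum_j\xi_jp_j\E z_j+\epsilon g\,(1-\gamma M/2)+g^{1+\theta}.
\]
Since $d^2\theta\le\epsilon\gamma/2$, adding these three inequalities proves~\eqref{eq:linear}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Lower bound.}
Let $L(x)=\liminf_{p\downarrow0}S_{\bX}(px)/p$, which is homogeneous.
Split $\bX$ into two independent copies of itself and take componentwise unions of event vectors from the two halves. This shows that
\[
S_{\bX}(q+q')\ge S_{\bX}(q)+S_{\bX}(q')-S_{\bX}(q)S_{\bX}(q').
\]
Since $S_{\bX}(px)=O(p)$, the function $L$ is superadditive and hence concave.

Fix $x$ and $t>0$. Suppose that, for arbitrarily small $s>0$, some event vector depending on finitely many risk vectors satisfies $\bm p\le sx$ and $J(A)\ge st$.
The componentwise union of $\lfloor p/s\rfloor$ independent replicas shows that $S_{\bX}(px)\ge1-(1-st)^{\lfloor p/s\rfloor}$.
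Letting $s\downarrow0$ gives $S_{\bX}(px)\ge1-e^{-pt}$, and thus $L(x)\ge t$.
This applies to every positive $t<\Gamma_k(x)$. Hence $L\ge\cav\max_k\Gamma_k$ by Proposition~\ref{prop:basic}~3).

If some type has a common event, intersections of its independent replicas are common events of arbitrarily small probability.
The preceding argument then applies with $t=\oL(x)$. Since $L\le\Gamma_{\bX}\le\oL$, this proves~2).

\emph{Upper bound.}
Suppose that no type has a common event. We show that $\Gamma_{\bX}\le\cav\max_k\Gamma_k$.
If some type has gap zero, the right-hand side is $\oL$ by Proposition~\ref{prop:gap}, and there is nothing to prove.
We may therefore assume that all $m$ gaps are positive.

Let $\xi\ge0$ satisfy $\xi\T y\ge\max_k\Gamma_k(y)$ for all $y$, let $\epsilon\in(0,1]$, and write $\bone=(1,\dots,1)$.
We claim that there is $\delta\in(0,1/16]$ such that every event vector of a single type with $\max_jp_j\le\delta$ satisfies
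\[
J(A)\le(\xi+\epsilon\bone)\T\bm p.
\]
Otherwise some type $k$ has a sequence of violating event vectors for which $s=\sum_jp_j\to0$ and $\bm p/s$ converges to a point $y$ of the closed unit simplex.
For each $t>0$, eventually $\bm p\le s(y+t\bone)$. Therefore
\[
\xi\T(y+t\bone)\ge\Gamma_k(y+t\bone)\ge\xi\T y+\epsilon,
\]
which is false for small $t$. This proves the claim.

Theorem~\ref{thm:bound}~2) now gives $\Gamma_{\bX}(x)\le(\xi+\epsilon\bone)\T x+\epsilon G(x)$.
Letting $\epsilon\downarrow0$ and taking the infimum over $\xi$ proves the upper bound.
Thus $L=\Gamma_{\bX}=\cav\max_k\Gamma_k$. The formula for $\lambda^\ast$ follows from Proposition~\ref{prop:basic}~3).\qed

\subsection{Proof of Proposition~\ref{prop:axiom}}

The function $\phi$ is increasing and continuous.
If $\kappa=\phi\circ\lambda^\ast$, then $\kappa$ is tensorizing by Proposition~\ref{prop:basic}~3). It is balanced because $\Lambda(t\,\cdot,\cdot)$ and $\Lambda(\cdot,t\,\cdot)$ both have the MTCM $\sqrt t\,\lambda^\ast(\Lambda)$.

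Conversely, let $\kappa$ be tensorizing and balanced. Write $\Lambda_{\alpha,\beta}(u,v)=\min(\alpha u,\beta v)$ for $\alpha,\beta\in(0,1]$.
Balance gives $\kappa(\Lambda_{\alpha,\beta})=\kappa(\Lambda_{1,\alpha\beta})$. This depends only on $\alpha\beta$, so it equals $\phi(\sqrt{\alpha\beta})$.
Now let $0\not\equiv\Lambda\in\mathcal L$, let $(b_k)$ be dense in $(0,\infty)$, and put
\[
\Lambda^{[k]}(u,v)=\Lambda(b_k,1/b_k)\min(u/b_k,b_kv).
\]
Each $\Lambda^{[k]}$ has the form $\Lambda_{\alpha,\beta}$ with $\sqrt{\alpha\beta}=\Lambda(b_k,1/b_k)$.
By monotonicity and homogeneity, $\Lambda^{[k]}\le\Lambda$, with equality on the ray through $(b_k,1/b_k)$.
Since tail copulas are uniformly Lipschitz, $\cav\max_{k\le n}\Lambda^{[k]}\to\Lambda$ pointwise. Hence
\[
\kappa(\Lambda)=\sup_k\phi(\Lambda(b_k,1/b_k))=\phi(\lambda^\ast(\Lambda)).
\]
For $\Lambda\equiv0$ both sides vanish.\qed

\subsection{Proof of Theorem~\ref{thm:poisson}}

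We prove~\eqref{eq:bound}, and also~\eqref{eq:linear} for every linear majorant $\xi\T x$ of $H$, with an exponent depending only on $\lambda$, $d$ and $\epsilon$.
Events in $\sigma(N_j)$ can be approximated by events that depend only on the restriction of $N_j$ to a set of finite measure.
Replacing coordinates outside these sets by $\partial$ and deleting the points $(\partial,\dots,\partial)$ preserves~\eqref{eq:intensity}. We may thus assume that $\mu$ has finite mass $\tau$.

For $n>2\tau$, let $X^{(1)},\dots,X^{(n)}$ be independent copies of a risk vector $X$ with law $\mu/n$ plus an atom of mass $1-\tau/n$ at $(\partial,\dots,\partial)$.
The point process of those $X^{(i)}$ that differ from $(\partial,\dots,\partial)$ converges to $N$ in total variation, because the binomial law of their number converges to the Poisson law.
Its $j$th projection is a function of $(X_j^{(i)})_i$. It therefore suffices to prove the bounds for this portfolio and all large $n$.

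By~\eqref{eq:intensity} and homogeneity, events $A_j=\{X_j\in B_j\}$ with $B_j\subseteq E_j$ satisfy
\begin{equation}\label{eq:single}
J(A)\le\lambda g\qquad\text{and}\qquad J(A)\le\xi\T\bm p.
\end{equation}
As $\Prob(X_j=\partial)>1/2$, all events of probability at most $1/16$ are of this form. So the assumptions on rare events in Theorem~\ref{thm:bound} hold with $\delta=1/16$ and $\eta=1$.

To bound the gap, take square integrable $f_j=f_j(X_j)$, and put $h_j=f_j-f_j(\partial)$ and $h_0=\min_j|h_j|$.
Integrating~\eqref{eq:single} over the level sets of the $h_j^2$ and using $g\le\sum_jp_j/d$ gives $d\,\E h_0^2\le\lambda\sum_j\E h_j^2$.
By the triangle inequality in $L^2$,
\[
\sum_{j<l}\E(h_j-h_l)^2\ge\sum_j\E(|h_j|-h_0)^2\ge(1-\sqrt\lambda)^2\sum_j\E h_j^2\ge(1-\sqrt\lambda)^2\sum_j\Var(f_j).
\]
Moreover, $h_j-h_l$ vanishes outside an event of probability $\tau/n$. The Cauchy--Schwarz inequality then gives
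\[
\E(f_j-f_l)^2\ge\Var(h_j-h_l)\ge(1-\tau/n)\E(h_j-h_l)^2.
\]
Hence $\gamma(X)\ge(1-\tau/n)(1-\sqrt\lambda)^2/(d-1)$, and both parts of Theorem~\ref{thm:bound} apply. Since
\[
(d-1)(\log16+d^2+1)<(d-1)(d^2+4)\le d^3,
\]
the exponent in part~1) is at least~\eqref{eq:theta} for large $n$. This proves both bounds.

By~\eqref{eq:linear} and Proposition~\ref{prop:basic}~3), the tail envelope is at most $H$.
A common event would give $J(A)=g\in(0,1)$, which contradicts~\eqref{eq:bound}.\qed

\subsection{Proof of Corollary~\ref{cor:ev}}

\noindent
1) Let $N$ have intensity $\mu_W$, and let $T_j$ be the smallest point of $N_j$. Then
\[
\Prob(T_j>x_j\text{ for all }j)=\exp(-\E\max_jx_jW_j),
\]
so $(e^{-T_j})_j$ has the given EV copula.
Up to equality in distribution, the $j$th component of $X^{(i)}$ is thus a function of $N_j$.
If $\lambda^\ast(\Lambda_i)<1$, Proposition~\ref{prop:rearrange} and Theorem~\ref{thm:poisson} with $H=\Lambda_i$ show that there is no common event and that $\Gamma_{X^{(i)}}\le\Lambda_i$.
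The reverse inequality is Proposition~\ref{prop:basic}~2).
If $\lambda^\ast(\Lambda_i)=1$, then $\Lambda_i=\oL$ (Koike et al., 2026b, Proposition~1). In that case the $W_j$ coincide almost surely, $X^{(i)}$ is comonotonic and $\Gamma_{X^{(i)}}=\oL$.

\medskip\noindent
2) Superpose independent Poisson processes, one for each $i$, with the label $i$ attached to every finite coordinate. Thus $E_j=\mathbb N\times(0,\infty)$.
If $B_j^i$ denotes the $i$th section of $B_j$, then~\eqref{eq:rearrange} and H\"older's inequality give
\[
\mu(B_1\times\dots\times B_d)\le\sum_i\lambda G(|B_1^i|,\dots,|B_d^i|)\le\lambda G(\mu_1(B_1),\dots,\mu_d(B_d)).
\]
So Theorem~\ref{thm:poisson} applies with $H=\lambda G$.
Finally, if~\eqref{eq:bound} holds with a constant $\lambda'$ and some $\theta>0$, then $\Lambda_i\le\Gamma_{\bX}\le\lambda'G$ for all $i$. Hence $\lambda'\ge\lambda$.\qed

\subsection{Proof of Proposition~\ref{prop:corner}}

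We have $\max(u,v)^{\eta-1}\le(uv)^{(\eta-1)/2}$ and $\int_Bu^{(\eta-1)/2}\rd u\le2|B|^{(1+\eta)/2}$.
Hence, for Borel sets $B_1,B_2\subseteq(0,1/2]$,
\begin{equation}\label{eq:error}
\int_{B_1\times B_2}|c_e-\ell_e|\rd u\rd v\le4K(|B_1||B_2|)^{(1+\eta)/2}.
\end{equation}
Taking $B_j=(0,px_j]$ and letting $p\downarrow0$ shows that $\ell_e$ is the density of the tail copula $\Lambda_e$.

Let $H$ denote the right-hand side of~\eqref{eq:split}, which is increasing and homogeneous.
Given an event vector of $(U,V)$, split the two underlying subsets of $(0,1)$ at $1/2$. Applying~\eqref{eq:error} and~\eqref{eq:rearrange} in each of the four quadrants gives
\begin{equation}\label{eq:second}
J(A)\le H(p_1,p_2)+16Kg^{1+\eta}.
\end{equation}
Thus $\Gamma_{(U,V)}\le H$. The sets $(0,pu_0]\cup[1-pu_1,1)$ and $(0,pv_0]\cup[1-pv_1,1)$ give the reverse inequality.

Now suppose that $\lambda=\lambda^\ast(H)\in(0,1)$.
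By~\eqref{eq:second}, Condition~\eqref{eq:hyp} holds for every $\delta\le1/16$ with $16K\delta^\eta\le\lambda$.
The positive density excludes common events, and $\Gamma_{(U,V)}\ne\oL$. So the gap is positive by Proposition~\ref{prop:gap}, and Theorem~\ref{thm:bound}~1) applies.\qed

\end{document}
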